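# OPTIMAL ALTERNATING SCHEMES FOR SPLIT EQUALITY PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E_1,E_2,X$ be separable real Banach spaces and let $A:E_1\to X$, $B:E_2\to X$ be bounded linear operators. Two agents, one knowing a closed convex set $C$ and the other a closed convex set $Q$, face the problem

$$(SEP)\qquad \text{Find } x\in C,\ y\in Q \text{ such that } Ax=By.$$

Both know $A$, $B$ and a weakly compact convex set $G$ in which a solution is sought. They exchange messages alternately. A message may be any finite word, and local computation is free.

For every $n$ we determine the exact accuracy with which $n$ messages can test solvability. It equals a number $\theta_n$ defined by weakly convergent trees. No method with $n$ messages guarantees a residual below $\theta_n$, and $n+1$ messages reach any residual above it. In Hilbert spaces, with $G$ a ball, $\theta_n$ is the radius times an essential norm, divided by $n$.

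We also characterize, up to constant factors, the sequences that occur as optimal rates. They range from $n^{-2}$ to no decay, unless one message already tests with arbitrary accuracy. An unconditional basis in $X$ gives $O(1/n)$ without any uniform convexity or smoothness, while reflexivity alone gives no rate.

*2020 Mathematics Subject Classification.* Primary 90C25, 46B06; Secondary 47J25, 68Q11.

*Key words and phrases.* Split equality problem, alternating algorithm, communication rounds, weakly null tree, essential norm, asymptotic unconditionality.

## 1. Introduction and Preliminaries

The split feasibility problem of Censor and Elfving [7] and the CQ-algorithm of Byrne [6] were extended by Moudafi [13] to problem (SEP). It models two agents, or two subdomains, that interact only through $Ax$ and $By$; see also [3]. In Hilbert spaces, Moudafi proved the weak convergence of

$$(ACQA)\qquad \begin{cases}x_{k+1}=P_C\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\\ y_{k+1}=P_Q\big(y_k+\gamma_kB^*(Ax_{k+1}-By_k)\big)\end{cases}$$

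for consistent problems and suitable steps. His estimate makes the residuals $\|Ax_k-By_k\|$ square summable, so the best of the first $k$ is $O(k^{-1/2})$. Averaged and accelerated splitting methods reach $O(1/k)$ [8, 10]. Extensions of the CQ-algorithm to Banach spaces usually assume uniform convexity and smoothness [17].

In all these methods each agent works on its own set and then informs the other. This paper asks how many such alternations are necessary, whatever the method, and which geometric property determines the answer.

Let us recall what is known about lower bounds. Tsitsiklis and Luo [19] counted the bits needed to minimize a sum of two convex functions. Arjevani and Shamir [1] bounded the number of rounds in Euclidean space for methods satisfying a span condition, and asked for multi-round bounds without such a condition. Trade-offs between rounds and bits for convex problems in the plane appear in [2, 9]. We treat the infinite-dimensional setting of [13], with no condition on the method and no bound on the length of the messages.

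**The model.** Throughout, $E_1,E_2,X$ are separable real Banach spaces, and $G$ is a nonempty weakly compact convex subset of $\{(x,y):Ax=By\}$. When $E_1,E_2$ are reflexive, $G$ may be any ball of this subspace. Put

$$D=\{Ax:(x,y)\in G\},\qquad \Gamma=\{(x,y)\in C\times Q:Ax=By\}.$$

Both agents know $A,B,G$. Only agent 1 knows $C\subset E_1$, and only agent 2 knows $Q\subset E_2$. These are arbitrary nonempty closed convex sets.

In a *scheme with $n$ messages* the agents speak alternately, agent 1 first. Each message is a finite binary word, and is an arbitrary function of the sender's set and the earlier messages. This covers (ACQA) with its vectors rounded to any precision. It also covers methods that transmit finitely many cuts, matrices or coarse discretizations at each step. We consider two tasks.

- A scheme *solves with residual $\varepsilon$* if, at the end, agent 1 selects $x\in C$ and agent 2 selects $y\in Q$, and $\|Ax-By\|\le\varepsilon$ whenever $\Gamma\cap G\ne\emptyset$.
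- A scheme *tests with accuracy $\varepsilon$* if the receiver of the last message answers "yes" whenever $\Gamma\cap G\neq\emptyset$, and "no" whenever $\inf_{C\times Q}\|Ax-By\|>\varepsilon$.

**The invariant.** Let $\mathbb T_n$ be the set of words of length at most $n$ over $\mathbb N=\{1,2,\dots\}$. Its elements are *nodes*, and those of length $n$ are *leaves*. We write $|u|$ for the length of $u$, $u|t$ for its prefix of length $t$, $uj$ for its $j$-th child, $u^-$ for its parent, and $u\wedge v$ for the longest common prefix of $u$ and $v$.

A *tree of height $n$ in $D$* is a family $(z_u)_{u\in\mathbb T_n}$ in $D$ such that $z_{uj}\to z_u$ weakly as $j\to\infty$, whenever $|u|<n$. For $p_0,\dots,p_n\in X$, set

$$\operatorname{gap}(p_0,\dots,p_n)=\operatorname{dist}\big(\operatorname{conv}\{p_t:t\text{ even}\},\ \operatorname{conv}\{p_t:t\text{ odd}\}\big),$$

and define

$$\theta_n=\sup_{\text{trees in }D}\ \inf_{\text{leaves }\omega}\ \operatorname{gap}(z_{\omega|0},\dots,z_{\omega|n}).\tag{1.1}$$

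By the Hahn–Banach theorem, the gap along a leaf is at least $\theta>0$ exactly when some functional of norm at most one crosses an interval of length $\theta$, back and forth, at each of the $n$ steps.

Along a leaf $\omega$ we write $e_t=z_{\omega|t}-z_{\omega|t-1}$. Each $(-1)^te_t$ is an even point minus an odd point. Hence, for all $c_t\ge0$ with $\sum c_t=1$,

$$\operatorname{gap}(z_{\omega|0},\dots,z_{\omega|n})\le\Big\|\sum_{t=1}^nc_t(-1)^te_t\Big\|.\tag{1.2}$$

Section 2 proves that $\theta_n$ is exactly the best accuracy of a test with $n$ messages. Section 3 relates $\theta_n$ to unconditionality and classifies the possible rates. Section 4 computes it in concrete cases.

These results concern the number of alternations only. Our optimal scheme is obtained by compactness, and we control neither the length of its messages nor its computational cost. In finite dimension $\theta_n=0$, since an agent can describe its whole set approximately.

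Weakly convergent trees and their pruning come from the work of Szlenk [18] and from asymptotic Banach space theory [12, 15]. Our hard instances encode the pointer-chasing problem [14, 16], which was embedded in planar convex problems in [2, 9]. The category argument below is an infinite analogue of adversary arguments that fix a few pointers per round, such as [20].

## 2. The exact cost of alternation

Since $X$ is separable, there is a sequence $(\psi_i)$ in the dual unit ball $B_{X^*}$ that separates points. The metric $d(z,z')=\sum_i2^{-i}|\psi_i(z-z')|$ induces the weak topology on $D$. The ball $B_{X^*}$ is weak* compact and metrizable.

A *subtree* is obtained by retaining the root and infinitely many children of each retained non-leaf node, and then relabelling. We need two pruning facts.

**Lemma 2.1.**

(a) *Every colouring of the leaves with finitely many colours is constant on some subtree.*

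(b) *Consider one or two trees of height $n$ in $D$, with a functional $\varphi_\omega\in B_{X^*}$ attached to each leaf, and let $\delta>0$. After passing to subtrees,*

$$|\varphi_\omega(z_v-z_{v^-})|\le\delta$$

*for every leaf $\omega$ and every non-root node $v$, in either tree, that is not on the branch of $\omega$.*

*Proof.* Part (a) follows from the pigeonhole principle by induction on $n$.

For (b), work from the leaves towards the root. Passing to subsequences of children, we may define $\varphi_u$ as the weak* limit of $\varphi_{uj}$. Put $e_v=z_v-z_{v^-}$ and $f_v=\varphi_v-\varphi_{v^-}$. At a root, put $e_v=0$ and $f_v=\varphi_v$. Then $e_{uj}\to0$ weakly and $f_{uj}\to0$ weak*.

Select the nodes of the subtrees one at a time, starting with the roots, in an order in which each node follows its parent and its elder siblings. When a new child $v$ of $u$ is to be selected, only finitely many nodes $w$ have been selected. All sufficiently late children of $u$ therefore satisfy

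$$|f_w(e_v)|\le\frac{\delta}{n+1},\qquad |f_v(e_w)|\le\frac{\delta}{n+1}$$

for all these $w$. We take such a child. In the end $|f_w(e_v)|\le\delta/(n+1)$ for all distinct selected nodes. Since $\varphi_\omega$ is the sum of the $n+1$ functionals $f_w$ on its branch, (b) follows. □

We can now state the main result.

**Theorem 2.2.** *Let $E_1,E_2,X$ be separable Banach spaces, let $G$ be a nonempty weakly compact convex subset of $\{(x,y):Ax=By\}$, and let $n\ge1$.*

(i) *If $\varepsilon>\theta_n$, some scheme with $n$ messages tests with accuracy $\varepsilon$, and some scheme with $n+1$ messages solves with residual $\varepsilon$.*

(ii) *If $0\le\varepsilon<\theta_n$, no scheme with $n$ messages tests with accuracy $\varepsilon$, and none solves with residual $\varepsilon$.*

*Proof of* (i). The agents can form, respectively,

$$K_1=\{Ax:(x,y)\in G,\ x\in C\},\qquad K_2=\{By:(x,y)\in G,\ y\in Q\}.$$

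These are weakly compact convex subsets of $D$, possibly empty. They intersect if $\Gamma\cap G\ne\emptyset$.

For $p_i\in X$ and $z\in D$, define by backward induction

$$h_n(p_0,\dots,p_{n-1};z)=\operatorname{gap}(p_0,\dots,p_{n-1},z),$$

$$h_t(p_0,\dots,p_{t-1};z)=\inf_{W}\ \sup_{z'\in W}\ h_{t+1}(p_0,\dots,p_{t-1},z;z')\qquad(0\le t<n),$$

where $W$ ranges over the weak neighbourhoods of $z$ in $D$. Each $h_t$ is 1-Lipschitz in each $p_i$, because the gap is. We claim that

$$h_0(z)\le\theta_n\qquad(z\in D).\tag{2.1}$$

Suppose that $h_0(z)>\theta$, and put $z_\emptyset=z$. If $|u|=t<n$ and $h_t(z_{u|0},\dots,z_{u|t-1};z_u)>\theta$, we can choose $z_{uj}\in D$ with

$$d(z_{uj},z_u)\le1/j,\qquad h_{t+1}(z_{u|0},\dots,z_u;z_{uj})>\theta.$$

This builds a tree whose gaps all exceed $\theta$. Thus $\theta\le\theta_n$, which proves (2.1).

Fix $\eta>0$ and a countable norm-dense set $X_0\subset X$. Fix also a countable family $\mathcal W$ of weakly closed subsets of $D$ that contains $D$ and a neighbourhood base at each point. A *record of length $t$* is a tuple $(p_0,\dots,p_{t-1};W)$, with $p_i\in X_0$ and $W\in\mathcal W$, such that

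$$h_t(p_0,\dots,p_{t-1};z)\le\theta_n+2t\eta\qquad\text{for all }z\in W.$$

Each message will be a finite list of records, so it can be coded by a finite word. The initial list consists of the single tuple $(\,;D)$, which is a record by (2.1).

Message $t+1$ is formed as follows. Let $K$ be the sender's set, namely $K_1$ for even $t$ and $K_2$ for odd $t$. Take a record $(p_0,\dots,p_{t-1};W)$ of the current list. Every $z\in K\cap W$ has a neighbourhood $W'\in\mathcal W$ on which

$$h_{t+1}(p_0,\dots,p_{t-1},z;\cdot)\le\theta_n+(2t+1)\eta.$$

If $p\in X_0$ and $\|p-z\|\le\eta$, then $(p_0,\dots,p_{t-1},p;W')$ is a record of length $t+1$. Finitely many of these sets $W'$ cover the compact set $K\cap W$. The sender does this for every current record and transmits all the resulting records.

By induction, every list has two properties:

- each point of $K_1\cap K_2$ lies in the set $W$ of some record;
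- each $p_i$ is within $\eta$ of $K_1$ if $i$ is even, and within $\eta$ of $K_2$ if $i$ is odd.

The receiver of message $n$ holds $K_1$ if $n$ is even and $K_2$ if $n$ is odd. It answers "yes" exactly when its set contains a point $z$ of the set $W$ of some final record. This happens whenever $\Gamma\cap G\ne\emptyset$.

When it happens, $\operatorname{gap}(p_0,\dots,p_{n-1},z)\le\theta_n+2n\eta$. By convexity, the even and odd hulls lie within $\eta$ of $K_1$ and $K_2$. Hence

$$\operatorname{dist}(K_1,K_2)\le\theta_n+(2n+2)\eta,$$

and the scheme tests with this accuracy.

To solve the problem, the receiver takes two points of the hulls that realize the gap. It selects a point of its own set within $\eta$ of the appropriate one, and sends an $\eta$-approximation of the other in $X_0$. The other agent selects a point of its set within $2\eta$ of that approximation. Preimages in $C$ and $Q$ have residual at most $\theta_n+(2n+4)\eta$. After the answer "no", the agents select arbitrary points. Taking $\eta$ small proves (i).

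*Proof of* (ii). Choose $\theta$ and $\delta>0$ with $\varepsilon+2n\delta<\theta<\theta_n$. There are a tree in $D$ and functionals $\varphi_\omega\in B_{X^*}$ such that

$$\varphi_\omega(z_{\omega|s})-\varphi_\omega(z_{\omega|t})\ge\theta\qquad(s\text{ even},\ t\text{ odd}).\tag{2.2}$$

By Lemma 2.1(b) we may also assume that, for all leaves $\omega,\omega'$,

$$|\varphi_\omega(z_{\omega'})-\varphi_\omega(z_{\omega\wedge\omega'})|\le n\delta.\tag{2.3}$$

*Step 1: the instances.* Agent 1 *owns* the nodes of odd length, and agent 2 those of even length. Thus the sender of message $t$ owns the nodes of length $t$.

A *table* of an agent designates a child of each non-leaf node that it owns. For the owner of the leaves, it also gives each leaf a mark in $\{0,1\}$. A leaf is *allowed* by a table if its branch passes to the designated child at every non-leaf node of that agent. For the owner of the leaves we require in addition that the leaf be marked 1 or end with the letter 1. Every table allows some leaf.

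Given tables for the two agents, let $L_i\subset D$ be the closed convex hull of the points $z_\omega$ with $\omega$ allowed by the table of agent $i$. Put

$$C=\{x:(x,y)\in G\text{ for some }y,\ Ax\in L_1\},$$
$$Q=\{y:(x,y)\in G\text{ for some }x,\ By\in L_2\}.$$

These sets are nonempty, convex and weakly compact. Each depends only on the table of its agent, and $A(C)=L_1$, $B(Q)=L_2$.

Exactly one leaf $\omega$ follows the designated children of both tables. Suppose that its last letter is not 1.

If $\omega$ is marked 1, then $z_\omega\in L_1\cap L_2$, so $\Gamma\cap G\ne\emptyset$.

Suppose that $\omega$ is marked 0, and let $\omega'$ be allowed by agent 1. We claim that $|\omega\wedge\omega'|$ is even. If $\omega'\ne\omega$, the two branches cannot separate at a node of agent 1. If $\omega'=\omega$, then agent 1 does not own the leaves, so $n$ is even. Likewise $|\omega\wedge\omega''|$ is odd for every $\omega''$ allowed by agent 2. By (2.2) and (2.3),

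$$\varphi_\omega(z_{\omega'}-z_{\omega''})\ge\theta-2n\delta>\varepsilon.$$

This bound passes to closed convex hulls, so $\inf_{C\times Q}\|Ax-By\|>\varepsilon$.

A test of accuracy $\varepsilon$ must therefore determine the mark of $\omega$.

*Step 2: thick sets.* The tables of an agent form a countable product of countable discrete spaces. This is a Baire space, with a countable base of *cylinders*, each prescribing finitely many entries. Call a set $P$ *thick in* a cylinder $Z$ if $P\cap Z'$ is non-meagre for every cylinder $Z'\subset Z$. The whole space is thick in itself.

If $P$ is thick in $Z$ and $P=\bigcup_{k\in\mathbb N}P_k$, then some $P_k$ is thick in a cylinder contained in $Z$. Indeed, some $P_k\cap Z$ is non-meagre. If this $P_k$ were thick in no subcylinder, the countably many subcylinders in which it is meagre would have dense union in $Z$. Then $P_k\cap Z$ would be meagre. No measurability is needed here.

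*Step 3: the adversary.* Fix a scheme with $n$ messages. For $t=0,\dots,n$ we construct the first $t$ messages, a node $u_t$ of length $t$, cylinders $Z_1,Z_2$, and sets $P_i\subset Z_i$ thick in $Z_i$, such that:

- every pair of tables in $P_1\times P_2$ produces these messages and a branch through $u_t$;
- neither cylinder prescribes an entry at $u_t$ or at any of its descendants.

For $t=0$, take the root and the whole spaces.

Let $t<n$. The sender of message $t+1$ does not own $u_t$. Partition its set $P_i$ according to the message it sends. There are countably many messages, so one part is thick in a smaller cylinder. Fix that message, and replace $Z_i$ by this cylinder and $P_i$ by the portion of the part lying in it.

Only finitely many entries are now prescribed. Hence there is $j>1$ such that none is prescribed at $u_tj$ or at its descendants. In the cylinder of the other agent, prescribe the child $u_tj$ at the node $u_t$, and intersect that agent's set with the new cylinder. Thickness is preserved. Put $u_{t+1}=u_tj$.

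At the end, $\omega=u_n$ is a leaf whose last letter is not 1 and whose mark is not prescribed. Its owner is the sender of message $n$. By thickness, that agent's set contains a table marking $\omega$ with 0 and a table marking it with 1. Combine each with one fixed table from the receiver's set. The receiver has the same set and sees the same messages in both instances, so it gives the same answer. By Step 1, the scheme does not test with accuracy $\varepsilon$.

*Step 4: solving.* Suppose that a scheme with $n$ messages solves with residual $\varepsilon<\theta_n$. The sender of message $n$ receives nothing afterwards, so it already knows its final point. It can append to that message an $\eta$-approximation of the image of this point in $X$. The receiver answers "yes" if the image of its own point is within $\varepsilon+\eta$ of that approximation. This tests with accuracy $\varepsilon+2\eta$, which is impossible for small $\eta$. □

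**Remark 2.3.** Randomization does not help. Suppose the agents share a uniform seed in $[0,1]$, act measurably in the seed, and test with error probability at most $1/3$ on each instance. In a deterministic simulation, message $k$ is a word-valued step function on $[0,1]$ with finitely many rational breakpoints. It is chosen to agree, outside a set of measure $1/(7n)$, with the sender's reply to the histories given by the preceding step functions. The last receiver then knows the probability of "yes" to within $1/7$, and takes the majority answer. So the lower bound for tests holds for randomized schemes too.

## 3. From the exact formula to rates

Define the unconditionality constants

$$U_n=\sup_{\text{trees in }D}\ \inf_{\text{leaves }\omega}\ \max_{\pm}\Big\|\sum_{t=1}^n\pm e_t\Big\|.$$

When $D$ is the unit ball of a reflexive space, boundedness of $(U_n)$ is a tree form of asymptotic unconditionality [12, 15].

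Let $S_n$ be the set of $s\in\mathbb R^n$ with the following property. For every $\delta>0$ there are a tree of height $n$ in $D$ and functionals $\varphi_\omega\in B_{X^*}$ such that $|\varphi_\omega(e_t)-s_t|\le\delta$ for all $\omega$ and $t$.

Given any tree with functionals in $B_{X^*}$, some $s\in S_n$ lies in the closure of the set of vectors $(\varphi_\omega(e_t))_{t\le n}$. To see this, apply Lemma 2.1(a) to finer and finer partitions of this bounded set, and take a cluster point. Choosing functionals by the Hahn–Banach theorem, we obtain

$$\theta_n\le\sup_{s\in S_n}\min_t|s_t|,\qquad U_n\le\sup_{s\in S_n}\sum_t|s_t|.\tag{3.1}$$

**Lemma 3.1.** *If $s\in S_n$ has $k\ge1$ entries of modulus at least $\sigma$, then $\theta_{2k}\ge\sigma/4$.*

*Proof.* The sets $S_n$ are stable under four operations.

1. *Changing $s$ to $-s$.* Change the sign of the functionals.
2. *Inserting a zero entry.* Insert a level at which all children repeat their parent and carry copies of the same subtree.
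3. *Replacing two adjacent entries by their sum.* At the relevant level, use as children of $u$ grandchildren $ujk_j$ with $d(z_{ujk_j},z_{uj})\le1/j$.
4. *Passing from $s',s''\in S_n$ to $(s'+s'')/4$.* Prune the two trees by Lemma 2.1(b), so that the functionals of each are small on the increments of the other. Then use the points $(z'_u+z''_u)/2\in D$ and the functionals $(\varphi'_\omega+\varphi''_\omega)/2$.

Let $I$ be the set of the $k$ given indices. By inserting zeros in $s$ and $-s$, form $s',s''\in S_{2n}$ whose $t$-th pairs of entries are

$$\begin{cases}(s_t,0)\text{ and }(0,-s_t)&\text{if }t\in I,\ s_t\ge0,\\ (0,s_t)\text{ and }(-s_t,0)&\text{if }t\in I,\ s_t<0,\\ (s_t,0)\text{ and }(-s_t,0)&\text{if }t\notin I.\end{cases}$$

The $t$-th pair of $(s'+s'')/4$ is $(|s_t|/4,-|s_t|/4)$ for $t\in I$, and $(0,0)$ otherwise. Absorbing the latter pairs into their neighbours gives

$$(a_1,-a_1,\dots,a_k,-a_k)\in S_{2k},\qquad a_i\ge\sigma/4.$$

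The partial sums of this vector vanish at even times and are at least $\sigma/4$ at odd times. The corresponding trees therefore have all gaps at least $\sigma/4-4k\delta$, with $\delta$ arbitrarily small. □

**Theorem 3.2.** *Under the assumptions of Theorem 2.2, for all $n\ge1$,*

$$\theta_{n+1}\le\theta_n\le4\theta_{2n},\qquad n\theta_n\le U_n\le4\sum_{k=1}^n\theta_{2k}.\tag{3.2}$$

*Consequently:*

(i) *If $D$ is norm compact, then $\theta_n=0$ for all $n$. Otherwise $\theta_n\ge\theta_1/(4n^2)>0$.*

(ii) *$\theta_n\to0$ if and only if $U_n=o(n)$. For $0<\alpha<1$, $\theta_n=O(n^{-\alpha})$ if and only if $U_n=O(n^{1-\alpha})$.*

(iii) *If $(U_n)$ is bounded, then $\theta_n=O(1/n)$. Conversely, $\theta_n=O(1/n)$ implies $U_n=O(\log n)$.*

*Proof.* Deleting the last level of a tree cannot decrease its gaps, so $\theta_{n+1}\le\theta_n$. Taking $c_t=1/n$ in (1.2) gives $n\theta_n\le U_n$. By Lemma 3.1, the $k$-th largest modulus of an entry of $s\in S_n$ is at most $4\theta_{2k}$. Together with (3.1), this proves the other two inequalities of (3.2).

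For $m\le n$, double $m$ until it first reaches or exceeds $n$. This gives

$$m^2\theta_m\le4n^2\theta_n.\tag{3.3}$$

Moreover, $\theta_1=0$ exactly when every weakly convergent sequence in $D$ converges in norm, that is, when $D$ is norm compact. This proves (i). Assertions (ii) and (iii) follow from (3.2). □

In particular, when $D$ is not norm compact, no method can guarantee a linear rate.

We shall repeatedly use the gliding hump argument. Suppose that a tree lies in a sequence space with a basis, and that $z_{uj}\to z_u$ coordinatewise. Choosing the letters of $\omega$ one after another, we can make $z_\emptyset,e_1,\dots,e_n$ lie within $\delta$ of consecutive blocks of the basis. Below, $O(\delta)$ denotes an error that tends to zero with $\delta$ for fixed $n$.

The next result shows that the first pair of inequalities in (3.2) is, up to constants, the only restriction on optimal rates.

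**Theorem 3.3.** *Let $(\gamma_n)$ be a positive nonincreasing sequence with $\gamma_n\le4\gamma_{2n}$. There are a separable Banach space $X$ and a weakly compact convex set $D\subset X$ such that, for $A=B=I$ and $G=\{(z,z):z\in D\}$,*

$$\tfrac14\gamma_n\le\theta_n\le16\gamma_n\qquad(n\ge1).$$

*Proof.* Let $m$ range over the powers of two. Consider finitely supported families $x=(x^m)$, where $x^m$ is a real function on $\mathbb T_m\setminus\{\emptyset\}$. Let $X$ be their completion under the norm

$$\|x\|=\sup_m\ \sup_{u\in\mathbb T_m}\ \gamma_m\Big|\sum_{t=1}^{|u|}(-1)^tx^m(u|t)\Big|.$$

The coordinates are continuous functionals. Let $z^m_u$ be the indicator of the nonempty prefixes of $u$, placed in component $m$. Let $D$ be the closed convex hull of all the $z_u^m$. On $D$, each alternating sum in the norm takes values in $[-1,0]$.

For vectors supported in different components, or in subtrees rooted at different siblings, the norm of a sum is the maximum of the norms. Bounded sequences of such vectors are therefore weakly null. It follows that each $(z^m_u)_{u\in\mathbb T_m}$ is a tree.

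It also follows that every sequence of points $z_u^m$ has a subsequence converging weakly to one of them. Indeed, we may assume that the sequence is constant, or has distinct components $m$, or passes through distinct children of one fixed node. By the theorems of Eberlein–Šmulian and Krein, $D$ is weakly compact.

Along a leaf of $\mathbb T_m$, the corresponding alternating sum, multiplied by $\gamma_m$, takes the values $0$ and $-\gamma_m$ in turn. So $\theta_m\ge\gamma_m$. Choosing $m$ with $n\le m<2n$ gives

$$\theta_n\ge\gamma_m\ge\gamma_{2n}\ge\gamma_n/4.$$

For the upper bound, fix $n$ and put $|x|_*=\sum_{m\le n}\|x^m\|_1/m$. This is at most 1 on $D$. Given a tree of height $n$ in $D$, apply the gliding hump argument to the components $m\le n$, with the norm $|\cdot|_*$. We obtain a branch whose increments are nearly disjoint in these components and satisfy $\sum_t|e_t|_*\le1+O(\delta)$.

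At least $n/2$ indices $t$ have $|e_t|_*\le2/n+O(\delta)$. Let $w$ be the average of $(-1)^te_t$ over these indices. For $m\le n$, near disjointness gives $\|w^m\|_\infty\le4m/n^2+O(\delta)$. Hence

$$\|w^m\|\le m\gamma_m\|w^m\|_\infty\le\frac{4m^2\gamma_m}{n^2}+O(\delta)\le16\gamma_n+O(\delta),$$

because the proof of (3.3) applies to $(\gamma_n)$ as well. For $m>n$ we have $\|w^m\|\le\gamma_m\le\gamma_n$, since $w\in D-D$. By (1.2), the gap along this branch is at most $16\gamma_n+O(\delta)$. □

## 4. Some special cases

### 4.1. Hilbert spaces

We return to the setting of (ACQA). Write $\|T\|_e$ for the distance from an operator $T$ to the compact operators.

**Corollary 4.1.** *Let $E_1,E_2,X$ be separable Hilbert spaces. Put $N=\{(x,y):Ax=By\}$, with norm $(\|x\|^2+\|y\|^2)^{1/2}$, and define $T:N\to X$ by $T(x,y)=Ax$. If $G$ is the closed ball of radius $R$ about the origin of $N$, then*

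$$\theta_n=\frac{R\,\|T\|_e}{n}\qquad(n\ge1).$$

*Proof.* Put $\rho=\|T\|_e$. The map $T$ is a weak homeomorphism from $G\cap(\ker T)^\perp$ onto $D$. Thus every tree in $D$ lifts to a tree in $G$. Denote its increments along a branch by $d_t$, so that $e_t=Td_t$.

Compact operators send weakly null sequences to norm null ones. We may therefore choose the letters successively so that:

- $\|e_t\|\le\rho\|d_t\|+\delta$;
- $d_t$ is almost orthogonal to the preceding point of the lifted branch;
- $e_t$ is almost orthogonal to $e_1,\dots,e_{t-1}$.

Then $\sum\|d_t\|^2\le R^2+O(\delta)$ and $\|\sum(-1)^te_t\|\le\rho R+O(\delta)$. By (1.2), $\theta_n\le\rho R/n$.

Conversely, suppose $\rho>0$. Since $\rho^2$ belongs to the essential spectrum of $T^*T$, there is an orthonormal sequence $(g_j)$ in $N$ with $\|Tg_j\|\to\rho$. Passing to a subsequence, we may assume that $\langle Tg_i,Tg_j\rangle$ is within $\delta$ of $\rho^2$ for $i=j$, and within $\delta$ of 0 for $i\ne j$.

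For a word $u=u_1u_2\cdots$, let $j_t=u_1+\dots+u_t$, and put

$$z_u=\frac R{\sqrt n}\sum_{t\le|u|}Tg_{j_t}\in D.$$

This is a tree. Along a leaf, let $\varphi$ be the unit vector in the direction of $\sum_t(-1)^tTg_{j_t}$. Then $\langle\varphi,e_t\rangle=(-1)^t\rho R/n+O(\delta)$. Hence every gap is at least $\rho R/n-O(\delta)$. □

Thus the order $1/n$ of the averaged and accelerated methods cannot be improved unless $T$ is compact. If $A$ or $B$ is compact, then so is $T$, and two messages give any prescribed positive residual.

### 4.2. Different norms for the data and the residual

**Corollary 4.2.** *Let $1<p<\infty$ and $p\le q\le\infty$. Let $A=B$ be the inclusion of $\ell_p$ in $X=\ell_q$, with $X=c_0$ if $q=\infty$. For $G=\{(x,x):\|x\|_p\le1\}$,*

$$\theta_n=n^{-1-1/p+1/q}.$$

*Proof.* Let $q'$ be the conjugate exponent of $q$. Any tree in $D$ has a branch whose increments are close to disjoint blocks, with $\ell_p$-norms $a_t$ satisfying $\sum a_t^p\le1+O(\delta)$. If some $a_t$ vanishes, the gap is $O(\delta)$. Otherwise take $c_t$ proportional to $a_t^{-q'}$ in (1.2). Since $\|\cdot\|_q\le\|\cdot\|_p$, the gap is at most

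$$\Big(\sum_ta_t^{-q'}\Big)^{-1/q'}+O(\delta)\le n^{-1/q'-1/p}+O(\delta),$$

by the inequality between power means.

For the reverse inequality, let $z_u$ equal $n^{-1/p}$ at the coordinates $j_1,\dots,j_{|u|}$ defined above, and zero elsewhere. Along a leaf, use the functional with value $(-1)^tn^{-1/q'}$ at coordinate $j_t$. It has norm one and gives the gap $n^{-1/p-1/q'}$. □

For example, when the solution is bounded in $\ell_2$ and the residual is the largest coordinate deviation, the optimal value is exactly $n^{-3/2}$.

### 4.3. Reflexive spaces

**Corollary 4.3.** *Let $X$ be an infinite-dimensional separable reflexive space, $A=B=I$ and $G=\{(z,z):\|z\|\le1\}$.*

(i) *One always has $\theta_n\ge1/(8n)$.*

(ii) *If $X$ is a subspace of a space with a $K$-unconditional basis, then $\theta_n\le K/n$.*

(iii) *There is such a reflexive space $X$ for which $\theta_n=2$ for every $n$.*

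*Proof.* (i) Take a normalized weakly null sequence. By the Brunel–Sucheston theorem [5], it has a subsequence $(x_j)$ for which

$$\nu(a)=\lim_{j_1\to\infty,\ j_1<\dots<j_n}\Big\|\sum_{t=1}^na_tx_{j_t}\Big\|$$

exists, uniformly on bounded subsets of $\mathbb R^n$. For a weakly null sequence, $\nu$ is a norm that does not increase when coordinates are set to zero. It is unchanged when the nonzero coordinates are moved in an order-preserving way [4].

Hence a cyclic shift of $a$ has norm at most $2\nu(a)$. Averaging the $n$ shifts, as in [11], gives

$$\frac bn\Big|\sum_ta_t\Big|\le2\nu(a),\qquad b=\nu(1,\dots,1).$$

Discard finitely many $x_j$, and put $z_u=(1-\delta)b^{-1}\sum_{t\le|u|}x_{j_t}$, with $j_t=u_1+\dots+u_t$. This is a tree in the unit ball. Along each leaf, the Hahn–Banach theorem gives a functional in $B_{X^*}$ equal to $(1-\delta)b/(2n)$ on every $x_{j_t}$. Thus $(\frac1{2n},\dots,\frac1{2n})\in S_n$. Lemma 3.1 yields $\theta_n\ge\theta_{2n}\ge1/(8n)$.

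(ii) On a branch given by the gliding hump argument, $\sum\pm e_t$ is, up to $O(\delta)$, the image of the last point under a diagonal multiplier with entries in $[-1,1]$. So $U_n\le K$, and (3.2) applies.

(iii) In $\ell_2(\mathbb T_n)$, let $z_u$ be the indicator of all prefixes of $u$, including the root. Let $X_n$ be this space with the equivalent norm whose unit ball is the closed absolutely convex hull of the $z_u$ and the Euclidean ball of radius $1/(2\sqrt{n+1})$. The functional

$$\varphi_\omega(x)=x(\emptyset)+2\sum_{t=1}^n(-1)^tx(\omega|t)$$

has Euclidean norm at most $2\sqrt{n+1}$, and $\varphi_\omega(z_u)=(-1)^{|u\wedge\omega|}$. It therefore has norm at most one on $X_n$, and all gaps of the tree $(z_u)$ equal 2. The $\ell_2$-sum of the $X_n$ is separable and reflexive. In it $\theta_n=2$, the diameter of the unit ball. □

The proof of (ii) does not use reflexivity, and applies to every weakly compact convex subset $D$ of the unit ball. Also, (ii) covers $(\bigoplus_k\ell_1^k)_{\ell_2}$, which has no equivalent uniformly convex or uniformly smooth norm. By contrast, in the space of (iii) no fixed number of messages improves on the guarantee available without communication.

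### 4.4. Fixed-point and minimization problems

In Hilbert spaces, the fixed-point set of a firmly quasi-nonexpansive mapping is closed and convex. Every nonempty closed convex set arises in this way, from its projection. Hence Theorem 2.2 and Corollary 4.1 apply to the split fixed-point problem of [13] when each agent knows its own mapping. Through resolvents, they also apply to the null-point and equilibrium problems considered there.

Now let agent 1 know a proper lower semicontinuous convex function $f$, and agent 2 another such function $g$. Suppose that $f(x)+g(y)$ has a minimizer $(x^*,y^*)\in G$ subject to $Ax=By$, and that a common bound for $|f(x^*)|$ and $|g(y^*)|$ is known.

Run the scheme of Theorem 2.2 in parallel on the sets $\{f\le r\}$ and $\{g\le r'\}$, for all $r,r'$ in a finite grid of mesh $\eta$ covering that range. An empty set simply leads to the answer "no". The last receiver retains a pair with answer "yes" and least $r+r'$. After $n+1$ messages, the agents hold points with

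$$f(x)+g(y)\le f(x^*)+g(y^*)+2\eta,\qquad\|Ax-By\|\le\theta_n+\eta.$$

Indicator functions show that $n$ messages cannot guarantee a finite objective value together with a residual below $\theta_n$.

To summarize, for separable spaces and a weakly compact convex search set, the number of alternations required by the split equality problem is determined, to within one message, by the sequence $(\theta_n)$. We have not decided whether the logarithm in Theorem 3.2(iii) can be removed when $D$ is the unit ball of a reflexive space.

## References

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Advances in Neural Information Processing Systems 28, 2015; arXiv:1506.01900.

[2] S. Assadi, N. Karpov and Q. Zhang, *Distributed and streaming linear programming in low dimensions*, Proc. PODS 2019; arXiv:1903.05617.

[3] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, *Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's*, J. Convex Anal. **15** (2008), 485–506.

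[4] B. Beauzamy and J.-T. Lapresté, *Modèles étalés des espaces de Banach*, Hermann, Paris, 1984.

[5] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory **7** (1974), 294–299.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[7] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[8] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834.

[9] D. M. Kane, R. Livni, S. Moran and A. Yehudayoff, *On communication complexity of classification problems*, Proc. COLT 2019; arXiv:1711.05893.

[10] H. Li and Z. Lin, *Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis*, arXiv:1608.06366.

[11] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

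[12] B. Maurey, V. D. Milman and N. Tomczak-Jaegermann, *Asymptotic infinite-dimensional theory of Banach spaces*, Oper. Theory Adv. Appl. **77** (1995), 149–175.

[13] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal. **15** (2014), 809–818.

[14] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. **22** (1993), 211–219.

[15] E. Odell and Th. Schlumprecht, *Trees and branches in Banach spaces*, Trans. Amer. Math. Soc. **354** (2002), 4085–4108.

[16] C. H. Papadimitriou and M. Sipser, *Communication complexity*, J. Comput. System Sci. **28** (1984), 260–269.

[17] F. Schöpfer, T. Schuster and A. K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Problems **24** (2008), 055008.

[18] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math. **30** (1968), 53–61.

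[19] J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity **3** (1987), 231–243.

[20] E. Viola, *Communication complexity of pointer chasing via the fixed-set lemma*, arXiv:2507.08919.
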